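# MINIMAX COVARIANCE FUNCTION ESTIMATION UNDER ARBITRARILY DEPENDENT MEASUREMENT ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Covariance estimators for discretely observed curves remove measurement error by discarding the diagonal products. This presumes that the errors on a curve are uncorrelated. We ask what can be learned when the errors at the $m$ successive visits of a subject have a completely unknown joint distribution. Under a common design, consistent estimation is impossible. Under an independent design with unknown density, the covariance function is identified up to one additive constant. For $n$ curves of Sobolev smoothness $\alpha\ge1$, we show that the minimax rate is exactly
$$(nm)^{-2\alpha/(2\alpha+1)}+\min\Big\{1,\frac{m}{n\log^2m}\Big\}.$$
Thus, apart from that constant, arbitrary dependence costs nothing in rate when sampling is sufficiently sparse. Beyond a new phase transition, more visits make the problem harder. The best rate over all $m$ is $(n\log n)^{-4\alpha/(4\alpha+1)}$, and stationary Gaussian errors are already least favorable in order.

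**Keywords and phrases:** Correlated errors, covariance function, functional data analysis, minimax rate, phase transition, spacings.

## 1. Introduction

Estimating the covariance function of a random curve requires separating variation of the curve from variation of the measuring process. Let $X$ be a process on $[0,1]$ with mean $\mu_0$ and covariance function $C_0$. Independent copies are observed through
$$Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad T_{i1}<\dots<T_{im},\quad i=1,\dots,n, \tag{1.1}$$
where $m\ge2$ and the curves, locations and errors are mutually independent. Following Cai and Yuan [2011], we distinguish two designs.

1. **Common design:** all subjects share one fixed grid.
2. **Independent design:** each subject's locations are the order statistics of $m$ fresh draws from a density on $[0,1]$.

The standard approach smooths the products $Y_{ij}Y_{ik}$ with $j\ne k$ [Yao et al., 2005, Hall et al., 2006, Zhang and Wang, 2016]. For sample paths in the Sobolev space $\mathcal W_2^\alpha$, Cai et al. [2026] obtain the rate $m^{-2\alpha}+n^{-1}$ under the common design. Under the independent design they obtain $(nm)^{-2\alpha/(2\alpha+1)}+n^{-1}$, up to a logarithmic factor. Gupta and Sriperumbudur [2026] remove that factor when $m$ grows sufficiently fast, and Yan and Yao [2026] find the minimax rates over general bivariate classes.

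All of this theory takes the errors to be independent. Yet successive measurements may share a rater, a calibration or a carry-over effect, and then deleting the diagonal is not enough. Suppose that the design is uniform and that consecutive errors have covariance $\rho$, all others being uncorrelated. The regression function of the pooled centered products is then
$$C_0(s,t)+\rho(1-|s-t|)^{m-2},$$
so the smoother is aimed at the wrong surface.

In this paper we drop the assumption entirely. The vectors $(\varepsilon_{i1},\dots,\varepsilon_{im})$ are i.i.d. across subjects, with mean zero and bounded fourth moments, and their law is otherwise arbitrary. Their covariance matrix $\Sigma$ may contaminate every product, and may be as smooth as $C_0$ itself.

The closest earlier work is of three kinds. Descary and Panaretos [2019] separate a smooth covariance from a correlated error component by assuming that the latter is banded. Wang [2007] studies identifiability of random-effect and error covariances in parametric mixed models. In regression, long-range dependence along a fixed design slows the rate [Hall and Hart, 1990], while Yang [2001] shows that a random design confines the damage essentially to the overall level. That protective effect of randomization is the nearest precedent for our result. In Yang's model, however, the errors are attached to *unordered* design points and are therefore shuffled along the time axis. In (1.1) they follow the order of the visits. To our knowledge, covariance estimation in this setting has not been studied.

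We determine the minimax rate for all $n$ and $m$, with no logarithmic gap. Up to $m\approx n^{1/(4\alpha+1)}$ it is the univariate rate $(nm)^{-2\alpha/(2\alpha+1)}$. After that it increases with $m$, and the familiar dense regime with rate $n^{-1}$ never arrives.

Section 2 constructs the estimator. Section 3 states the upper and lower bounds, and Section 4 concludes. Proofs are in the Supplementary Material that follows.

## 2. Methodology

Throughout, $\alpha\ge1$ and
$$\mathbb E\|X\|_{\mathcal W_2^\alpha}^4\le M_0,\qquad \mathbb E\varepsilon_{ij}=0,\qquad \mathbb E\varepsilon_{ij}^4\le M_0. \tag{2.1}$$
The design density is unknown and lies between $1/\kappa$ and $\kappa$. Constants in $\lesssim$ depend only on $(\alpha,M_0,\kappa)$. We write $N=nm$, $m'=m+1$ and $L=N^{1/(2\alpha+1)}$, and omit the index $i$ when discussing a single curve. For matrices, $\|\cdot\|_p$ is the Schatten norm.

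### 2.1 Covariance Function and Identifiability

For $j\ne k$,
$$\mathrm{Cov}(Y_j,Y_k\mid T_1,\dots,T_m)=C_0(T_j,T_k)+\Sigma_{jk}. \tag{2.2}$$
The first term moves with the locations and the second does not.

**Proposition 1.** *Under the independent design, the law of the data determines $C_0$ up to an additive constant. In general it does not determine the constant.*

Indeed, $(T_1,T_2)$ has a positive density on $\{0<s<t<1\}$, so the first claim follows from (2.2), continuity and symmetry. For the second, an independent random intercept can be added either to $X$ or to all the errors, with the same effect on the data.

We therefore weight each product $Y_jY_k$ so that $\Sigma$ cancels in expectation, in the spirit of the within transformation for panel data [Mundlak, 1978]. The difficulty is to find such weights with small variance.

### 2.2 Reduction to Uniform Locations

Among distribution functions on $[0,1]$ with density in $[1/\kappa,\kappa]$, let $\hat F$ be one closest in supremum norm to the empirical distribution function of all $N$ locations. Draw $N$ auxiliary uniform variables. If $T_{ij}$ is the $q$th smallest pooled location, let $U_{ij}$ be the $q$th smallest auxiliary variable. This preserves the order of the visits. Put
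$$\tilde X=X\circ\hat F^{-1},\qquad R(s,t)=\mathbb E[\tilde X(s)\tilde X(t)\mid\hat F].$$

Let $\mathcal V_a$ be the space of functions that, on each dyadic interval of length $2^{-a}$, are polynomials in $\hat F^{-1}$ of degree at most $\lfloor\alpha\rfloor$. As in Alpert [1993], choose an orthonormal basis $\mathcal B_0$ of $\mathcal V_0$ containing the constant $1$. For $a\ge1$, choose an orthonormal basis $\mathcal B_a$ of $\mathcal V_a\ominus\mathcal V_{a-1}$ whose elements are each supported on a dyadic interval of length $2^{1-a}$. Every basis function other than $1$ integrates to zero. Define
$$\Theta_{ab}=\big(\langle R,\varphi\otimes\psi\rangle\big)_{\varphi\in\mathcal B_a,\ \psi\in\mathcal B_b}.$$

Jackson's inequality for piecewise polynomials [DeVore and Lorentz, 1993] gives $\mathrm{dist}_{L_2}(\tilde X,\mathcal V_a)\lesssim2^{-a\alpha}\|X\|_{\mathcal W_2^\alpha}$. Since $\Theta_{ab}$ is the expectation of a rank-one matrix, there is a constant $c_1$ such that
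$$\|\Theta_{ab}\|_1\le\rho_{ab}:=c_12^{-\alpha(a+b)}. \tag{2.3}$$

### 2.3 A Pilot Estimator Based on Isolated Visits

A visit that is alone in a short window can move within that window without changing any visit number. We use this to build unbiased statistics.

Take $M=2^\ell$ with $2m\le M<4m$, and let $I_q=((q-1)/M,q/M]$. The *windows* are the sets $I_q\cup I_{q+1}$ with $1\le q<M$. Those with $q$ odd form a disjoint family $\mathcal J_0$, and those with $q$ even form a disjoint family $\mathcal J_1$.

Let $\chi^e_{jk}$ indicate that $U_j$ lies in a window of $\mathcal J_e$ containing no other location except possibly $U_k$. With $p_m=(1-2/M)^{m-2}\ge 1/3$, set
$$Z_e(g)=\frac1{p_m\,m(m-1)}\sum_{j\ne k}\chi^e_{jk}\,g(U_j,U_k)\,Y_jY_k,\qquad e=0,1. \tag{2.4}$$
A function $\varphi$ with integral zero splits as $\varphi^0+\varphi^1$, where
$$\varphi^1=M\sum_{q\text{ even},\ 0<q<M}\Big(\int_0^{q/M}\varphi\Big)(1_{I_q}-1_{I_{q+1}}).$$
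Each $\varphi^e$ integrates to zero over every window of $\mathcal J_e$ and vanishes outside these windows.

For $b\le a$, let $\mathbf Z_i$ be the matrix with entries $Z_0(\varphi^0\otimes\psi)+Z_1(\varphi^1\otimes\psi)$, computed from curve $i$, for $\varphi\in\mathcal B_a\setminus\{1\}$ and $\psi\in\mathcal B_b$. Write $A=2^b$ and $B=2^a$, and estimate $\Theta_{ab}$ as follows.

* If $a\le\ell$, use the average of the $\mathbf Z_i$.
* If $a>\ell$, $m\le\sqrt n$ and $AB\le LA^{1/(2\alpha)}$, put $\tau=(nA/m)^{1/2}$ and use
$$\hat\Theta_{ab}\in\mathop{\arg\min}_{\|\Theta\|_1\le\rho_{ab}}\|\Theta-\bar{\mathbf Z}^\tau\|_4,\qquad \bar{\mathbf Z}^\tau=\frac1n\sum_i\mathbf Z_i\min\{1,\tau/\|\mathbf Z_i\|_2\}. \tag{2.5}$$
* Otherwise use zero.

Set the coefficient of $1\otimes1$ to zero and fill in the remaining coefficients by symmetry. The resulting function $\tilde R$ estimates $R-\iint R$.

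**Remark 1.** Trace-norm regularization of covariance functions appears in Wong and Zhang [2019], and truncation is a standard device for heavy-tailed matrices [e.g., Minsker, 2018]. They are combined in (2.5) to avoid a logarithmic loss under fourth moments alone.

### 2.4 A Correction Based on Spacings

The lowest coefficients of the pilot have variance bounds of order $m/n$. To gain the factor $\log^2m$, we re-estimate them using spacings at many scales.

Let $S_q=U_q-U_{q-1}$ for $1\le q\le m'$, with $U_0=0$ and $U_{m'}=1$. Define the truncated discrete Hilbert transform
$$\xi_j^{(h)}=\frac{m'}{\lambda_h}\sum_{q=1}^h\frac{S_{j+1-q}-S_{j+q}}{q-1/2},\qquad \lambda_h=\sum_{q=1}^h\frac1{q-1/2}.$$
Let $H=\lfloor\sqrt m\rfloor$. Call $(j,k)$ *regular* if $H\le j\le m'-H$ and $|j-k|\ge H$. Put $\zeta_{jk}=\xi_j^{(H)}$ for regular pairs and $\zeta_{jk}=\xi_j^{(1)}$ otherwise.

Let $e_0=1$, $e_u(t)=\sqrt2\cos(\pi ut)$ and $K=\lfloor m^{1/8}\rfloor$. For $0\le v\le u\le K$ with $u\ge1$, write
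$$\Phi_j=\int_0^{j/m'}e_u,\qquad \Psi_k=e_v(k/m'),\qquad k^*=k+1\{k>j\}.$$
Let $\beta_{jk}$ be the joint density of the $j$th and $k$th order statistics of $m'$ uniform variables. Define
$$G_{uv}=-\frac1m\sum_{1\le j\ne k\le m}\Phi_j\Psi_{k^*}\zeta_{jk}Y_jY_k, \tag{2.6}$$
$$w_{uv}=\frac1m\sum_{1\le j\ne k\le m'}(\Phi_j-\Phi_{j-1})\Psi_k\beta_{jk}-\frac1m\sum_{j=1}^m\Phi_j(\Psi_{j+1}-\Psi_j)\beta_{j,j+1}. \tag{2.7}$$
For $u<v$, put $G_{uv}=G_{vu}$ and $w_{uv}(s,t)=w_{vu}(t,s)$. Let $G_{00}$ be the average of the off-diagonal products, and let $w_{00}=1$. With bars denoting averages over curves, the corrected estimator is
$$\hat R=\tilde R+\sum_{u,v=0}^K\big(\bar G_{uv}-\langle\tilde R,w_{uv}\rangle\big)\,e_u\otimes e_v. \tag{2.8}$$

Finally, let $\hat\mu=N^{-1}\sum_{i,j}Y_{ij}\sum_\varphi\varphi(U_{ij})\varphi$, where $\varphi$ runs over an orthonormal basis of $\mathcal V_{\lceil\log_2L\rceil}$. Set
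$$\hat C(s,t)=(\hat R-\hat\mu\otimes\hat\mu)\big(\hat F(s),\hat F(t)\big).$$
If $m\ge n\log^2m$, set $\hat C=0$ instead.

## 3. Rates of Convergence

Let $\mathcal Q$ be the class of models (1.1) satisfying (2.1). Write
$$r_{n,m}=(nm)^{-\frac{2\alpha}{2\alpha+1}}+\min\Big\{1,\frac m{n\log^2m}\Big\},\qquad \bar\sigma=\frac1{m(m-1)}\sum_{j\ne k}\Sigma_{jk}.$$

The condition on $X$ is implied by those of Cai et al. [2026], who bound $\mathbb E\|X\|^2_{\mathcal W_2^\alpha}$ and assume $\mathbb E\langle X,f\rangle^4\le c_0(\mathbb E\langle X,f\rangle^2)^2$ for $f\in L_2$. To see this, expand $\|X\|^2_{\mathcal W_2^\alpha}$ in a basis orthogonal in both $\mathcal W_2^\alpha$ and $L_2$, and apply Minkowski's inequality.

### 3.1 Upper Bounds

**Theorem 1 (Upper Bound under Independent Design).** *For every $\eta>0$ there is $D=D(\eta,\alpha,M_0,\kappa)$ such that, for all $n\ge1$ and $m\ge2$, all models in $\mathcal Q$ and all design densities between $1/\kappa$ and $\kappa$,*
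$$\mathbb P\big\{\|\hat C-C_0-\bar\sigma\|_2^2>Dr_{n,m}\big\}\le\eta.$$

The entire error covariance thus survives only through the scalar $\bar\sigma$.

### 3.2 Minimax Lower Bounds

The lower bounds use a loss that forgives the unidentified constant, namely $\|g\|_*=\min_{c\in\mathbb R}\|g-c\|_2$. Estimators may be randomized.

**Theorem 2 (Lower Bound under Common Design).** *There is $c>0$ such that, for all $n$ and $m$, every grid and every estimator $\check C$,*
$$\sup_{\mathcal Q}\mathbb P\{\|\check C-C_0\|_*^2\ge c\}\ge1/2.$$

Let $\mathcal Q'\subset\mathcal Q$ consist of the models in which $X$ is centered Gaussian and the errors form a stationary Gaussian sequence.

**Theorem 3 (Lower Bound under Independent Design).** *Suppose the design density is known to be uniform. There is $c>0$ such that, for all $n\ge1$, $m\ge2$ and every estimator $\check C$,*
$$\sup_{\mathcal Q'}\mathbb P\{\|\check C-C_0\|_*^2\ge c\,r_{n,m}\}\ge c.$$

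Together, Theorems 1 and 3 show that $r_{n,m}$ is the minimax rate over both $\mathcal Q$ and $\mathcal Q'$.

### 3.3 Discussion

**Rates of Convergence.** The two terms of $r_{n,m}$ balance at
$$m_*\asymp\{n(\log n)^{4\alpha+2}\}^{1/(4\alpha+1)}.$$
For $m\lesssim m_*$, the rate equals the lower bound of Cai et al. [2026] for independent errors. When the errors happen to be uncorrelated, $\bar\sigma=0$, and Theorem 1 also removes the logarithm from their upper bound in this range. This includes bounded $m$, where the bound of Gupta and Sriperumbudur [2026] retains it.

The mean is still estimable at the rate $(nm)^{-2\alpha/(2\alpha+1)}+n^{-1}$ for every $m$; see (S.9). Dependent errors can therefore make the covariance polynomially harder to estimate than the mean, which does not happen with independent errors.

**Phase Transition.** For $m\gtrsim m_*$ the rate deteriorates as $m$ grows. Consequently
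$$\min_{m\ge2}r_{n,m}\asymp(n\log n)^{-4\alpha/(4\alpha+1)},$$
and as $n\to\infty$, uniformly consistent estimation is possible if and only if $m=o(n\log^2n)$. For $\alpha=2$, about $n^{1/9}$ visits are best and give the rate $(n\log n)^{-8/9}$.

The reason is that $T_j$ concentrates around a fixed quantile, so a dense independent design resembles a common design. Discarding visits afterwards does not help, because the retained errors still depend on the original visit numbers.

The factor $\log^2m$ has a spectral interpretation. Under the uniform design, the displacements $T_j-j/m'$ have power of order $\omega^{-2}$ at frequency $\omega$. Against errors with spectrum $p_\omega$ they supply information of order $\sum_\omega\omega^{-2}/p_\omega$. Subject to $\sum_\omega p_\omega\lesssim m$, this is smallest for $p_\omega\propto1/\omega$, where it has order $(\log^2m)/m$. The proof of Theorem 3 uses this $1/f$ noise, and (2.6) is designed to withstand it.

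### 3.4 Estimating Principal Components

The unidentified constant does not affect the covariance $C^\circ$ of the level-adjusted curve $X-\int X$. Let $\hat C^\circ$ be obtained by symmetrizing $\hat C$ and centering it in each argument. Then $\|\hat C^\circ-C^\circ\|_2\le\|\hat C-C_0-\bar\sigma\|_2$, and the Davis–Kahan inequality gives the following.

**Corollary 1.** *In the setting of Theorem 1, suppose the $k$th eigenvalue of $C^\circ$ is simple and separated from the rest of the spectrum by a fixed gap. The corresponding unit eigenfunctions of $\hat C^\circ$ and $C^\circ$, with signs aligned, have squared $L_2$ distance $O_p(r_{n,m})$.*

## 4. Conclusion and Discussion

Random visit times can replace every assumption on the dependence among measurement errors, at the price of one additive constant. This protection is complete under sparse sampling and fades at a precisely determined speed as sampling becomes dense.

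It is essential that the errors are indexed by visit and independent of the locations. A smooth error process indexed by time would be indistinguishable from $X$. The estimator also uses $\alpha$, $M_0$ and $\kappa$, and we have not examined its numerical performance. Adaptation, the range $1/2<\alpha<1$, and sharp rates under restrictions such as a bounded error spectrum remain open.

## Supplementary Material

### S1. Preliminaries

Define the ideal observations $Y^\circ_{ij}=\tilde X_i(U_{ij})+\varepsilon_{ij}$. A superscript $\circ$ on a statistic means that it is computed from them. Put
$$\delta_{ij}=Y_{ij}-Y_{ij}^\circ,\qquad \Delta_{ijk}=Y_{ij}Y_{ik}-Y^\circ_{ij}Y^\circ_{ik},\qquad W_j=\|X\|_\infty+|\varepsilon_j|.$$
Both $|Y_j|$ and $|Y_j^\circ|$ are at most $W_j$. Since $\alpha\ge1$ and $\hat F$ is bi-Lipschitz, $\|X\|_\infty+\|\tilde X'\|_2\lesssim\|X\|_{\mathcal W_2^\alpha}$. Hölder's inequality then gives:

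**(M)** Conditionally on all locations, any product of at most four factors from $W_1,\dots,W_m,\|\tilde X'\|_2$ has expectation $\lesssim1$.

For an array $\Gamma=(\Gamma_{jk})_{j\ne k}$, define
$$Q(\Gamma)=\frac1{m\log^2m}\sum_{j\ne k}\Gamma_{jk}^2+\frac1m\sum_{0<|j-k|<H}\Gamma_{jk}^2.$$
Suppose $|\Gamma_{jk}|\le|x_j|W_k+W_j|x_k|$, where $x$ depends only on the curve and the locations. Averaging over the errors gives
$$\mathbb E_\varepsilon Q(\Gamma)\lesssim(1+\|X\|_\infty^2)\,\|x\|^2/\log^2m. \tag{S.1}$$

Let $\nu$ be the empirical distribution of the $nm(m-1)$ pairs $(U_{ij},U_{ik})$, $j\ne k$. By equivalence of norms on polynomials, $\sup_Ig^2\lesssim2^a\int_Ig^2$ for $g\in\mathcal V_a$ and dyadic $I$ of length $2^{-a}$. Hence any orthonormal system in $\mathcal V_a$ satisfies $\sum\varphi^2\lesssim2^a$ pointwise. Likewise, for $g\in\mathcal V_a\otimes\mathcal V_b$,
$$\int g^2\,d\nu\lesssim\|g\|_2^2\max_{I,I'}\frac{\nu(I\times I')}{|I||I'|}, \tag{S.2}$$
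where $I$ and $I'$ are dyadic of lengths $2^{-a}$ and $2^{-b}$.

**Lemma 1.** *The vectors $(U_{i1},\dots,U_{im})$ are independent samples of uniform order statistics, jointly independent of $\hat F$, the curves and the errors. For every $\eta>0$ there is an event $\mathcal E$ of probability at least $1-\eta$ on which the following hold, with constants depending also on $\eta$.*

*(a) $N^{-1}\sum_{i,j}\delta_{ij}^2\lesssim N^{-1}$ and $n^{-1}\sum_iQ(\Delta_i)\lesssim1/(n\log^2m)$. In particular, the mean square $\bar\Delta^2$ of the $\Delta_{ijk}$, $j\ne k$, is $\lesssim N^{-1}$.*

*(b) $\nu(I\times I')\lesssim|I||I'|$ for all dyadic rectangles of area at least $n^{-2/3}$, and $\nu(I_q\times I_{q'})\lesssim M^{-2}\log^2N$ for all $q,q'$.*

*(c) $n^{-1}\sum_i\|m'S_i\|^2\lesssim m$, where $S_i$ is the spacing vector of curve $i$.*

*Proof.* The ranks of an i.i.d. continuous sample are independent of its order statistics. The function $\hat F$ depends only on the pooled order statistics, and the $U_{ij}$ depend only on the ranks and the auxiliary sample. This proves the first assertion.

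The DKW inequality [Massart, 1990] states that an empirical distribution function based on $N$ points deviates by more than $x$ with probability at most $2e^{-2Nx^2}$. Apply it to both samples. Outside an event of small probability,
$$\max_{i,j}|\hat F(T_{ij})-U_{ij}|\le\vartheta:=DN^{-1/2}.$$
Since $\delta_{ij}=\tilde X_i(\hat F(T_{ij}))-\tilde X_i(U_{ij})$, we then have
$$\delta_{ij}^2\le\vartheta\int_{|t-U_{ij}|\le\vartheta}\tilde X_i'(t)^2\,dt.$$
Given $X_i$ and $\hat F$, the sum over $j$ of the right side has expectation at most $2m\vartheta^2\|\tilde X_i'\|_2^2$. Thus $n^{-1}\sum_i(1+\|X_i\|_\infty^2)\|\delta_i\|^2=O_p(1/n)$. Part (a) follows from (S.1) with $x=\delta_i$ and Markov's inequality.

For (b), $n\nu(I\times I')$ is a sum of $n$ independent $[0,1]$-valued variables, each with mean $|I||I'|$. By Chernoff's bound it exceeds $Dn|I||I'|$ with probability at most $2^{-Dn^{1/3}}$ when $D\ge6$. There are $O(n)$ rectangles, so a union bound applies. Similarly, each of the $nM\le4N$ counts $\#\{j:U_{ij}\in I_q\}$ is binomial with mean at most $1/2$, so their maximum is $O_p(\log N)$. Part (c) is Markov's inequality. ∎

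Calculations with the ideal observations are made conditionally on $\hat F$.

### S2. The Pilot Estimator

**Lemma 2.** *Let $g$ be bounded, vanish when $s$ is outside the windows of $\mathcal J_e$, and satisfy $\int_Jg(s,t)\,ds=0$ for all $J\in\mathcal J_e$ and all $t$. Then $\mathbb EZ_e^\circ(g)=\langle R,g\rangle$, and*
$$\mathbb EZ_e^\circ(g)^2\lesssim\frac1m\int\Big(\int|g(s,t)|\,dt\Big)^2ds+\frac{\|g\|_2^2}{m^2}.$$

*Proof.* Generate the locations as i.i.d. uniform variables $U^1,\dots,U^m$ with ranks $\pi(1),\dots,\pi(m)$. Write $Y^x=\tilde X(U^x)+\varepsilon_{\pi(x)}$, $W^x=W_{\pi(x)}$ and $g^{xy}=g(U^x,U^y)$.

Given $U^x$ in a window and $U^y$, the other points avoid that window with probability $p_m$. The signal part therefore has mean $\langle R,g\rangle$, and the signal–error terms have mean zero.

For the error part, fix all points except $U^x$, and move $U^x$ in a window containing no other point except possibly $U^y$. The unordered pair $\{\pi(x),\pi(y)\}$ does not change. Hence $\Sigma_{\pi(x)\pi(y)}$ is constant, and its integral against $g$ vanishes. This proves unbiasedness.

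Call $x$ *single* if it is alone in a window, and $(x,y)$ a *couple* if these are the only two points in a window. Let $\bar Y^x$ be $Y^x$ with $\tilde X(U^x)$ replaced by the average of $\tilde X$ over the window $J$ of $x$. Then $(Y^x-\bar Y^x)^2\le|J|\int_J\tilde X'^2$. The sum of these squares over all singles and members of couples is at most $\|\tilde X'\|_2^2$.

With $V^x=\sum_{y\ne x}g^{xy}Y^y$, the sum in (2.4) is $P_1+P_2+P_3+P_4$, where
$$P_1=\sum_{\rm singles}\bar Y^xV^x,\qquad P_2=\sum_{\rm singles}(Y^x-\bar Y^x)V^x,$$
$$P_3=\sum_{\rm couples}g^{xy}\bar Y^x\bar Y^y,\qquad P_4=\sum_{\rm couples}g^{xy}(Y^xY^y-\bar Y^x\bar Y^y).$$
Cauchy–Schwarz gives
$$P_2^2\le\|\tilde X'\|_2^2\sum_x(V^x)^2,\qquad P_4^2\lesssim\|\tilde X'\|_2^2\sum_{x\ne y}(g^{xy})^2(W^x+W^y)^2.$$

For the other two terms, condition on the curve, the errors, the window membership of each point, and the positions of all points that are neither single nor in a couple. The remaining points are independent and uniform in their windows. In $P_3$, each product $\bar Y^x\bar Y^y$ is now fixed, so different windows contribute independent centered terms.

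In $P_1$, take distinct singles $x$ and $y$. Write $\bar Y^xV^x=f_x+f_{xy}$, where $f_{xy}=\bar Y^xg^{xy}Y^y$ and $f_x$ does not involve $U^y$. Both parts integrate to zero over $U^x$. Decompose $\bar Y^yV^y=f_y+f_{yx}$ in the same way. In the product of the two expressions, only $f_{xy}f_{yx}$ can have nonzero conditional mean, and $|f_{xy}f_{yx}|\le(f_{xy}^2+f_{yx}^2)/2$.

Taking absolute values in the remaining terms and applying (M), each $\mathbb EP_k^2$ is at most a constant times
$$\mathbb E\sum_x\Big(\sum_{y\ne x}|g^{xy}|\Big)^2\le m^3\int\Big(\int|g|\,dt\Big)^2ds+m^2\|g\|_2^2.$$
Dividing by $\{p_m\,m(m-1)\}^2$ completes the proof. ∎

Let $\mathcal D=\tilde R-(R-\iint R)$, and let $\mathcal D_{ab}$ be its $(a,b)$ block.

**Lemma 3.** *For $b\le a\le\ell$, $\ \mathbb E\|\mathcal D_{ab}\|_2^21_{\mathcal E}\lesssim2^{-a}m\log^2N/n$. Moreover,*
$$\sum_{a>\ell}\sum_{b\le a}\mathbb E\|\mathcal D_{ab}\|_2^21_{\mathcal E}\lesssim L/N+1/n.$$

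*Proof.* Write $\mathbf E_i=\mathbf Z_i-\mathbf Z_i^\circ$.

*Step 1: blocks with $a\le\ell$.* Let $\varphi$ lie in the span of $\mathcal B_a\setminus\{1\}$. It integrates to zero over each dyadic interval $I$ of length $\min(1,2^{1-a})$. On $I$, its primitive has square at most $|I|\int_I\varphi^2$, and $I$ contains $M|I|$ grid points. Hence
$$\|\varphi^0\|_2^2+\|\varphi^1\|_2^2\lesssim m^24^{-a}\|\varphi\|_2^2. \tag{S.3}$$
For $\psi\in\mathcal B_b$ we have $(\int|\psi|)^2\lesssim2^{-b}$. By Lemma 2, each of the $O(2^{a+b})$ entries of $\mathbf Z^\circ$ is unbiased with second moment $\lesssim m4^{-a}2^{-b}$. The ideal average therefore has risk $\lesssim2^{-a}m/n$.

Now pair $\bar{\mathbf E}$ with a matrix of unit Frobenius norm. By (S.3), the two resulting test functions have squared norm $\lesssim m^24^{-a}$, and they lie in $\mathcal V_\ell\otimes\mathcal V_\ell$. Cauchy–Schwarz, (S.2) and Lemma 1 give, on $\mathcal E$,
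$$\|\bar{\mathbf E}\|_2^2\lesssim\bar\Delta^2m^24^{-a}\log^2N\lesssim4^{-a}m\log^2N/n.$$
This proves the first claim.

If $m>\sqrt n$, the second claim follows from (2.3), since the sum is $\lesssim m^{-2\alpha}\le1/n$. Assume from now on that $m\le\sqrt n$. A block treated by (2.5) has $AB\le L(AB)^{1/4}$, so $AB\le L^{4/3}\le n^{2/3}$. Steps 2 and 3 show that such a block satisfies
$$\mathbb E\|\bar{\mathbf Z}^\tau-\Theta_{ab}\|_4^21_{\mathcal E}\lesssim A^{1/2}B/N. \tag{S.4}$$

*Step 2: ideal observations.* For $a>\ell$ we have $\varphi^1=0$. Lemma 2 gives $\mathbb E\langle\mathbf Z^\circ,\Gamma\rangle^2\lesssim\|\Gamma\|_2^2/m$ for every matrix $\Gamma$. In particular, $\mathbb E\|\mathbf Z^\circ\|_2^2\lesssim AB/m$. By Cauchy–Schwarz, the bias due to truncation has squared Frobenius norm
$$\lesssim m^{-1}\,\mathbb P(\|\mathbf Z^\circ\|_2>\tau)\lesssim B/N.$$

Let $\mathbf V_i$ be the truncated ideal matrices, centered. Both $\mathbb E\mathbf V\mathbf V^\top$ and $\mathbb E\mathbf V^\top\mathbf V$ have operator norm $\lesssim B/m$ and trace $\lesssim AB/m$. Also $\|\mathbf V\|_2\le2\tau$. Expand the fourth power, and bound the crossing term using $\mathrm{tr}\{(\mathbf V_1\mathbf V_2^\top)^2\}\le\|\mathbf V_1\mathbf V_2^\top\|_2^2$. This gives
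$$\mathbb E\Big\|\sum_i\mathbf V_i\Big\|_4^4\le4n\tau^2\,\mathbb E\|\mathbf V\|_2^2+n^2\|\mathbb E\mathbf V\mathbf V^\top\|_2^2+2n^2\|\mathbb E\mathbf V^\top\mathbf V\|_2^2\lesssim\frac{n^2AB^2}{m^2}.$$
Thus (S.4) holds for the ideal observations.

*Step 3: actual observations.* On $\mathcal E$, (S.2) and Lemma 1 give $\|\bar{\mathbf E}\|_2^2\lesssim1/N$. The pointwise bound on the basis gives $n^{-1}\sum_i\|\mathbf E_i\|_2^2\lesssim AB/N$.

Truncation is the projection onto a Frobenius ball. The identity minus this projection is 1-Lipschitz and vanishes on the ball. So the difference between the truncations of $\mathbf Z_i$ and $\mathbf Z_i^\circ$ equals $\mathbf E_i$, up to a remainder of norm at most
$$\|\mathbf E_i\|_2\big(\|\mathbf Z_i^\circ\|_2+\|\mathbf E_i\|_2\big)/\tau.$$
By Cauchy–Schwarz, the average remainder has second moment on $\mathcal E$ of order at most $(AB/N)(AB/m)/\tau^2=(B/N)(AB/n)\le B/N$. This proves (S.4).

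*Step 4: summation.* By (2.3) and (2.5), $\|\mathcal D_{ab}\|_1\le2\rho_{ab}$ and $\|\mathcal D_{ab}\|_4\le2\|\bar{\mathbf Z}^\tau-\Theta_{ab}\|_4$. A matrix of rank $O(A)$ satisfies both $\|\cdot\|_2^2\lesssim A^{1/2}\|\cdot\|_4^2$ and $\|\cdot\|_2^2\le\|\cdot\|_1^{2/3}\|\cdot\|_4^{4/3}$. With $x=AB/L$, (S.4) therefore gives
$$\mathbb E\|\mathcal D_{ab}\|_2^21_{\mathcal E}\lesssim\frac LN\min\big\{x,\ x^{(2-2\alpha)/3}A^{-1/3}\big\}.$$
A block set to zero contributes $\lesssim(L/N)x^{-2\alpha}$.

Fix $b$ and sum over $a$. In units of $L/N$, the three ranges contribute as follows:

* $x\le A^{-1/(2\alpha)}$ contributes $O(A^{-1/(2\alpha)})$;
* $A^{-1/(2\alpha)}<x\le A^{1/(2\alpha)}$ contributes $O((b+1)A^{-1/(3\alpha)})$;
* $x>A^{1/(2\alpha)}$ contributes $O(A^{-1})$.

All three bounds are summable over $b$. ∎

### S3. The Spacing Correction

**Lemma 4.** *For $0\le u,v\le K$, we have $\mathbb EG^\circ_{uv}=\langle R+\bar\sigma,w_{uv}\rangle$ and $\|w_{uv}-e_u\otimes e_v\|_2^2\lesssim K^2/m$. Also $\iint w_{uv}=0$ unless $u=v=0$. Finally,*
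$$\sum_{u,v}\mathbb E(\bar G_{uv}-\mathbb EG^\circ_{uv})^21_{\mathcal E}\lesssim\frac m{n\log^2m}.$$

*Proof.* The case $u=v=0$ follows from (M) and Lemma 1(a). By symmetry it remains to treat $u\ge\max(v,1)$, and sums below are over this range.

*Step 1: the mean.* Let $U'_1<\dots<U'_{m'}$ be uniform order statistics, and put $\bar R_{jk}=\langle R,\beta_{jk}\rangle$. Deleting $U_q'$ leaves a vector whose density relative to that of $(U_1,\dots,U_m)$ is $m'S_q$. Therefore, if $q\le j<q'$ and $k\notin[q,q'-1]$,
$$\mathbb E[m'(S_q-S_{q'})R(U_j,U_k)]=\bar R_{j+1,k^*}-\bar R_{j,k^*}.$$
Each $\zeta_{jk}$ is a convex combination of such contrasts. It has mean zero, so $\Sigma$ drops out:
$$\mathbb E[\zeta_{jk}Y_j^\circ Y_k^\circ]=\bar R_{j+1,k^*}-\bar R_{j,k^*}.$$
For fixed $j$, the index $k^*$ runs over $\{1,\dots,m'\}\setminus\{j,j+1\}$. Summation by parts, together with $\Phi_0=\Phi_{m'}=0$ and the symmetry of $\bar R$, gives $\mathbb EG_{uv}^\circ=\langle R,w_{uv}\rangle$. The same identity with $R\equiv1$ gives $\iint w_{uv}=0$.

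*Step 2: approximation.* The functions $\beta_{jk}/(mm')$, $j\ne k$, are nonnegative and sum to one. By Jensen's inequality, the first term of (2.7) has squared distance from $e_u\otimes e_v$ at most
$$\frac1{mm'}\sum_{j\ne k}\mathbb E\big\{m'(\Phi_j-\Phi_{j-1})\Psi_k-e_u(U_j')e_v(U_k')\big\}^2\lesssim\frac{K^2}m.$$
Here we used $\mathbb E(U_j'-j/m')^2\lesssim1/m$. By the same inequality, the second term has squared norm $\lesssim\sum_j\Phi_j^2(\Psi_{j+1}-\Psi_j)^2\lesssim K^2/m$.

*Step 3: a deterministic bound.* Let $G_{uv}(\Gamma)$ denote (2.6) with $\Gamma_{jk}$ in place of $Y_jY_k$. We claim that
$$G_{uv}(\Gamma)=\langle b^{uv},m'S\rangle,\qquad \sum_qb^{uv}_q=0,\qquad \sum_{u,v}\|b^{uv}\|^2\lesssim Q(\Gamma), \tag{S.5}$$
where the vectors $b^{uv}$ depend only on $\Gamma$.

For any coefficients $c_j$, we have $\sum_jc_j\xi_j^{(h)}=\langle b,m'S\rangle$, where $b$ is a convolution of $c$ and has sum zero. The multiplier of this convolution has modulus
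$$\frac2{\lambda_h}\Big|\sum_{q\le h}\frac{\sin((q-1/2)x)}{q-1/2}\Big|\lesssim\frac1{\lambda_h},$$
because the partial Fourier sums of a square wave are uniformly bounded. Hence $\|b\|\lesssim\|c\|/\lambda_h$.

Apply this separately to the regular and the irregular pairs. In each case $c_j^{uv}=-m^{-1}\Phi_j\sum_k\Psi_{k^*}\Gamma_{jk}$, with $k$ restricted to pairs of that type. Bessel's inequality for the discrete cosines gives
$$\sum_{u,v}(c_j^{uv})^2\lesssim\frac1m\Big(\sum_u\Phi_j^2\Big)\sum_k\Gamma_{jk}^2.$$
We always have $\sum_u\Phi_j^2\lesssim\sum_uu^{-2}\lesssim1$. Regular pairs gain the further factor $\lambda_H^{-2}\lesssim1/\log^2m$. If $j<H$ or $j>m'-H$, then $\sum_u\Phi_j^2\lesssim KH^2/m^2\lesssim1/\log^2m$. All remaining pairs have $|j-k|<H$. This proves (S.5).

*Step 4: the variance.* Write $Y_j^\circ=y_j+x_j$, where
$$y_j=\tilde X(j/m')+\varepsilon_j,\qquad x_j=\tilde X(U_j)-\tilde X(j/m').$$
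The array $(y_jy_k)$ is independent of $S$. The entries of $m'S$ have equal means, and $\mathrm{Cov}(m'S)\preceq I$. By (S.5) and (M),
$$\sum_{u,v}\mathbb E\,G_{uv}(yy^\top)^2\lesssim\mathbb EQ(yy^\top)\lesssim m/\log^2m. \tag{S.6}$$

Let $d=\max_j|U_j-j/m'|$. Since $x_j^2\le d\int_{|t-j/m'|\le d}\tilde X'^2$,
$$\|x\|^2\le d(2m'd+1)\|\tilde X'\|_2^2.$$
The DKW inequality gives $\mathbb Ed^4\lesssim m^{-2}$, and $\mathbb E\|m'S\|^4\lesssim m^2$. Apply (S.5), (S.1) and Cauchy–Schwarz to the remainder $\Gamma_{jk}=x_jY_k^\circ+y_jx_k$:
$$\sum_{u,v}\mathbb E\,G_{uv}(\Gamma)^2\lesssim\frac{\mathbb E[\|m'S\|^2d(2m'd+1)]}{\log^2m}\lesssim\frac m{\log^2m}. \tag{S.7}$$
Bounds (S.6) and (S.7), with independence across curves, settle the ideal observations. On $\mathcal E$, (S.5) and Lemma 1 give
$$\sum_{u,v}(\bar G_{uv}-\bar G^\circ_{uv})^2\lesssim\Big(\frac1n\sum_i\|m'S_i\|^2\Big)\Big(\frac1n\sum_iQ(\Delta_i)\Big)\lesssim\frac m{n\log^2m}.\qquad∎$$

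### S4. Proof of Theorem 1

If $m\ge n\log^2m$, the claim holds because $\|C_0\|_2$ and $\bar\sigma$ are bounded. Assume otherwise. All $O_p$ bounds below are uniform in $n$, $m$ and the model.

Let $\Pi$ be the projection onto the span of $e_u\otimes e_v$, $0\le u,v\le K$. By (2.8) and Lemma 4,
$$\hat R-R-\bar\sigma=(I-\Pi)\mathcal D+\sum_{u,v}\big\{\bar G_{uv}-\mathbb EG^\circ_{uv}+\langle\mathcal D,e_u\otimes e_v-w_{uv}\rangle\big\}\,e_u\otimes e_v.$$
Since $K^4/m\le m^{-1/2}$,
$$\|\hat R-R-\bar\sigma\|_2^2\lesssim\|(I-\Pi)\mathcal D\|_2^2+m^{-1/2}\|\mathcal D\|_2^2+O_p\Big(\frac m{n\log^2m}\Big). \tag{S.8}$$

A function $g\in\mathcal V_a$ has total variation $\lesssim2^a\|g\|_2$. Hence $\sum_{u>K}\langle g,e_u\rangle^2\lesssim4^aK^{-1}\|g\|_2^2$. For $b\le a$ it follows that
$$\|(I-\Pi)\mathcal D_{ab}\|_2^2\lesssim\min(1,4^a/K)\|\mathcal D_{ab}\|_2^2\le2^aK^{-1/2}\|\mathcal D_{ab}\|_2^2.$$
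Use this bound and the triangle inequality on the $O(\log^2m)$ blocks with $a\le\ell$, and use $\|I-\Pi\|\le1$ on the rest. The transposed blocks obey the same bounds. By Lemma 3, the first two terms on the right of (S.8) are
$$O_p\big(L/N+1/n+m^{15/16}\log^6N/n\big).$$
Here $L/N=N^{-2\alpha/(2\alpha+1)}$ and $1/n\le m/(n\log^2m)$. If $m\ge n^{1/(4\alpha+2)}$, then $\log N\lesssim\log m$, and the last term is $\lesssim m/(n\log^2m)$. Otherwise $m^{(4\alpha+1)/(2\alpha+1)}\log^6N\lesssim n^{1/(2\alpha+1)}$, and the last term is $\lesssim L/N$. Thus $\|\hat R-R-\bar\sigma\|_2^2=O_p(r_{n,m})$.

For $\hat\mu$, choose a basis whose elements are supported on single dyadic intervals. By (M),
$$\mathbb E\Big\{\frac1m\sum_jY_j^\circ\varphi(U_j)\Big\}^2\lesssim\Big(\int|\varphi|\Big)^2+\frac1m\lesssim\frac1L+\frac1m.$$
So the ideal estimator has variance $\lesssim1/n+L/N$, and its squared bias is $\lesssim L^{-2\alpha}$. Passing to the actual observations adds at most a constant times $LN^{-1}\sum\delta_{ij}^2=O_p(L/N)$. Therefore
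$$\|\hat\mu-\mu_0\circ\hat F^{-1}\|_2^2=O_p(L/N+1/n). \tag{S.9}$$
The same rate holds for $\hat\mu\otimes\hat\mu$. Composition with $\hat F$ changes $L_2$ norms by a bounded factor, which completes the proof. ∎

### S5. Proofs of Theorems 2 and 3

Let $a>0$ be a constant small enough that all models below satisfy (2.1). Note that $\|\cos(s-t)\|_*>0$.

*Proof of Theorem 2.* In one model, let $X$ be centered Gaussian with covariance $a\cos(s-t)$, and let the errors be i.i.d. $N(0,a)$. In the other, let $X=0$, and let the errors be centered Gaussian with covariance $a\cos(T_j-T_k)+a1\{j=k\}$. The data have the same law under both models, while the covariance functions are a fixed $\|\cdot\|_*$ distance apart. ∎

*Proof of Theorem 3.* It suffices to prove the bound for each term of $r_{n,m}$ separately.

*The first term.* Let $X=aZ(1+g)$, with $Z\sim N(0,1)$ and $\int g=0$, and let the errors be i.i.d. $N(0,a)$. Integrating out one argument shows that
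$$\|C_g-C_{g'}\|_*\ge a^2\|g-g'\|_2.$$
Even if the $Z_i$ are revealed, the Kullback–Leibler divergence between the two models is only $aN\|g-g'\|_2^2/2$.

Take $L'=\lceil8L\rceil$ disjoint smooth bumps of integral zero, width $1/L'$ and height $cL'^{-\alpha}$. The Varshamov–Gilbert lemma gives at least $2^{L'/8}$ sums of these bumps, in addition to zero, with Sobolev norm $\lesssim c$ and mutual $L_2$ distances of order $cL^{-\alpha}$. The divergences are $\lesssim c^2L$. For small $c$, Fano's method [Tsybakov, 2009, Theorem 2.5] gives the lower bound $L^{-2\alpha}=N^{-2\alpha/(2\alpha+1)}$.

*The second term.* Put $t_j=j/m'$, and write $|\omega|=\min(\omega,m'-\omega)$ for $0\le\omega<m'$. Let $\tilde P$ be the real circulant matrix of order $m'$ with eigenvalues
$$p_\omega=\frac{m'}{(1+|\omega|)\log m'}.$$
Its diagonal is bounded. Let $P$ be its principal submatrix on the indices $1,\dots,m$. For $0\le\theta\le a/2$, consider the centered Gaussian model
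$$C_\theta(s,t)=(a+\theta)\cos(s-t),\qquad \Sigma_{\theta,jk}=(a-\theta)\cos(t_j-t_k)+aP_{jk}.$$
The errors are stationary, so this model belongs to $\mathcal Q'$.

Let $F$ and $F_0$ be the $m\times2$ matrices with rows $(\cos T_j,\sin T_j)$ and $(\cos t_j,\sin t_j)$, and put $E=F-F_0$. Given the locations, the data from one curve have covariance
$$\Omega_\theta=\Omega_0+\theta(EF^\top+F_0E^\top),\qquad \Omega_0=a(FF^\top+F_0F_0^\top+P).$$
We have $\Omega_\theta\succeq\Omega_0/2$, and $x-\log(1+x)\le x^2$ for $x\ge-1/2$. The conditional divergence is therefore at most
$$\tfrac12\big\|\Omega_0^{-1/2}(\Omega_\theta-\Omega_0)\Omega_0^{-1/2}\big\|_2^2\le2a^{-2}\theta^2\,\mathrm{tr}(E^\top P^{-1}E). \tag{S.10}$$
The inequality holds because $\Omega_0\succeq aP$, and because $\Omega_0^{-1/2}F$ and $\Omega_0^{-1/2}F_0$ have operator norm at most $a^{-1/2}$.

Put $z_j=e^{\mathrm iT_j}-e^{\mathrm it_j}$, with $T_0=0$ and $T_{m'}=1$. Then $z_0=z_{m'}=0$, so $z$ is a sequence on the cycle of length $m'$. Let $\hat z$ be its unitary Fourier transform. The variational formula for an inverse quadratic form gives
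$$\mathrm{tr}(E^\top P^{-1}E)\le z^*\tilde P^{-1}z=\sum_\omega|\hat z(\omega)|^2/p_\omega.$$

We claim that $\mathbb E|\hat z(\omega)|^2\lesssim(1+|\omega|)^{-2}$. For $\omega=0$, this follows from $\mathbb E\|z\|^2\lesssim1$. For $\omega\ne0$, let $S_j=T_j-T_{j-1}$ and write
$$z_j-z_{j-1}=\mathrm ie^{\mathrm it_j}(S_j-1/m')+\varrho_j,\qquad |\varrho_j|\lesssim S_j|T_j-t_j|+S_j^2+m^{-2}.$$
We have $\mathrm{Cov}(S)\preceq m'^{-2}I$ and $\sum_j\mathbb E|\varrho_j|^2\lesssim m^{-2}$. So every Fourier coefficient of the increments has second moment $\lesssim m^{-2}$. Dividing by $|1-e^{-2\pi\mathrm i\omega/m'}|^2\ge16|\omega|^2/m'^2$ proves the claim.

It follows that $\mathbb E\,\mathrm{tr}(E^\top P^{-1}E)\lesssim(\log^2m)/m$. By (S.10), the divergence between the full samples under $\theta$ and $0$ is $\lesssim n\theta^2(\log^2m)/m$. Take
$$\theta^2=c\min\{1,m/(n\log^2m)\}$$
with $c$ small. By Pinsker's inequality, the two laws are within total variation distance $1/2$. Their covariance functions are at $\|\cdot\|_*$ distance of order $\theta$. Any estimator therefore errs by at least half this distance, with probability at least $1/4$, under one of the two models. ∎
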